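# Optimally Direct Inquiry Without Changing the Question

Claude

*Autonomous unpublished manuscript*

## Chapter 1. Introduction

Three questions organize this work. Which norms of theory choice and theory change are *equivalent* to approaching the truth as directly as possible? In which problems can those norms be followed? And how much must an inquirer remember in order to follow them?

### 1.1 Cycles, Reversals, and Ockham's Razor

Genin (2015) argues that Ockham's razor is necessary for direct convergence to the truth; Genin and Kelly (2019) develop the argument further. We cite the numbered results of the former as G16, G21, and so on. A convergent method avoids cycles of opinion exactly when it never reverses an unrefuted conjecture (G21), and such a method makes only falsifiable conjectures (G22). A method whose reversals are all forcible obeys a second razor (G30).

These results leave two gaps. The razors are necessary but not sufficient. Moreover, many solvable problems have no cycle-free solution, and there G22 is vacuous. Genin recovers a cycle-free solution by passing to a finer question (G26), following Baltag, Gierasimczuk and Smets (2016). But the finer method may still cycle among the answers to the original question.

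We keep the question fixed. For each answer, we measure how often a method can be made to accept and reject it, and we ask for a method that minimizes all of these costs at once, in every information state. We call such a method *answer optimal*, and prove the following.

1. In every solvable problem, a solution is answer optimal iff it obeys one norm of choice and one norm of change. Such a solution always exists, and it needs to remember only the last answer it accepted (Propositions 1 and 2).
2. Genin's methods depend on current information alone. One of them is answer optimal iff the problem satisfies a topological condition that we call *guardedness*. Every solvable metrizable problem does (Proposition 3).
3. In every solvable problem, a method of Genin's kind comes within $f(A)$ cycles of the optimum for each answer $A$, for any prescribed $f$ tending to infinity. The condition on $f$ cannot be weakened (Propositions 4 and 5).

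Two further results concern Genin's own criteria.

4. We characterize the problems with cycle-free solutions, and those with rationally monotone solutions (Proposition 6).
5. We strengthen the second razor to a necessary and sufficient condition for reversal optimality in every information state. Every solvable problem with finitely many answers has a solution that meets it (Propositions 7 and 8).

### 1.2 Learning Theory and Mind Changes

The rank we use is classical. It underlies the correspondence between mind changes and the difference hierarchy (Kelly, 1996; de Brecht, 2013; Namachivayam, 2026). Luo and Schulte (2006) characterize optimal learners by a rule of conjecturing only a hypothesis of uniquely highest rank, and our norm of choice applies their idea to one answer at a time. They, like Kelly (2007), count mind changes in total. What is new here, to our knowledge, is the simultaneous optimization of infinitely many separate costs, and the determination of when it can be done without memory.

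Our norm of change descends from conservative learning (Angluin, 1980). Methods without memory correspond to set-driven learners, for which see Kötzing and Palenta (2014). Bazhenov et al. (2024) characterize non-U-shaped learning of algebraic structures by a form of local closedness. Proposition 5 shows that local closedness does not suffice in Genin's setting. Well-quasi-orders, which we use in Chapter 6, are a familiar tool in classifying finite partitions (Selivanov, 2004).

### 1.3 The Order of the Argument

Chapters 2 and 3 introduce problems, methods and simplicity. Chapter 4 proves the equivalence between optimality and the two norms. Chapter 5 treats methods without memory, and Chapter 6 treats forcible reversals. Chapter 7 draws the moral.

## Chapter 2. Problems and Methods

A **problem** is a triple $\mathfrak P=(W,\mathcal O,\mathcal Q)$. Here $\mathcal O$ is a countable cover of $W$ by nonempty **information states**, closed under nonempty intersections, and $\mathcal Q$ is a countable partition of $W$ into **answers**. We give $W$ the topology generated by $\mathcal O$. Write $\mathcal O(w)$ for the set of states containing $w$, and $\mathcal Q(w)$ for the answer containing $w$. A property of states holds **eventually in $w$** iff, for some $G\in\mathcal O(w)$, it holds of every $E\in\mathcal O(w)$ with $E\subseteq G$.

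A **history** $\sigma$ is a finite, nonempty, weakly descending sequence of states. Its last term is $[\sigma]$, and $\tau\ge\sigma$ means that $\tau$ extends $\sigma$. A **stream** for $w$ is an infinite weakly descending sequence in $\mathcal O(w)$ that forms a neighborhood base at $w$.

**Definition 1.** A **method** $\lambda$ assigns to each history a nonempty set $\lambda(\sigma)\subseteq W$, such that every answer meeting $\lambda(\sigma)$ meets $[\sigma]$. It **accepts** $A$ at $\sigma$ iff $\lambda(\sigma)\subseteq A$, and **rejects** $A$ iff $\lambda(\sigma)\cap A=\varnothing$. To **suspend** is to output $[\sigma]$. A method is a **solution** iff, on every stream for every $w$, it accepts $\mathcal Q(w)$ from some point on.

Any history with $w\in[\sigma]$ extends to a stream for $w$. So a solution accepts $\mathcal Q(w)$ at some $\tau\ge\sigma$ with $w\in[\tau]$.

A method is **memoryless** iff $\lambda(\sigma)$ depends only on $[\sigma]$. These are Genin's methods. Such a method is a solution iff, for each $w$, it accepts $\mathcal Q(w)$ eventually in $w$; if that fails, one can choose a stream for $w$ consisting of exceptions. A state $G$ witnessing this eventual acceptance is **locking** for $w$.

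A problem is **solvable** iff it has a memoryless solution. By G16, that holds iff $\mathcal Q$ is refined by a countable partition into **locally closed** sets, that is, intersections of a closed set and an open set. A problem is locally closed iff its answers are.

**Definition 2.** An **articulation** is a sequence $(C_n,N_n,A_n)_{n\in\mathbb N}$, with $C_n$ closed, $N_n$ open and $A_n\in\mathcal Q$, such that $C_n\cap N_n\subseteq A_n$ and the sets $C_n\cap N_n$ cover $W$. Index $n$ is **live** in $E$ iff $E\subseteq N_n$ and $E\cap C_n\ne\varnothing$. Let $n(E)$ be the least live index, if there is one.

Every solvable problem has an articulation. If $n$ is live in $E$, then $E$ meets $A_n$.

**Lemma 1.** *For each $k$ and $w$, eventually in $w$, index $k$ is live iff $w\in C_k\cap N_k$. Hence, eventually in $w$, $n(E)$ is defined and constant, and $A_{n(E)}=\mathcal Q(w)$.*

*Proof.* If $w\in C_k\cap N_k$, then $k$ is live once $E\subseteq N_k$. If $w\notin C_k$, then eventually $E$ misses $C_k$. If $w\notin N_k$, then $E\not\subseteq N_k$. Apply this to the indices up to the least $n$ with $w\in C_n\cap N_n$. □

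## Chapter 3. Simplicity, One Answer at a Time

Fix an answer $A$. Two worlds are **opposed** iff exactly one of them lies in $A$. We place $\infty$ above all ordinals, and set $\infty+1=\infty$ and $\sup\varnothing=0$.

**Definition 3.** By recursion on $\alpha$, let $d_A(w)\ge\alpha$ mean that, for every $\beta<\alpha$, every $E\in\mathcal O(w)$ contains a world $x$ opposed to $w$ with $d_A(x)\ge\beta$. The **depth** $d_A(w)$ is the greatest such $\alpha$, or $\infty$ if every ordinal qualifies. The **height** of $A$ in an open set $U$ is
$$h(A,U)=\sup\{d_A(w)+1: w\in A\cap U\}.$$

Height is monotone in $U$, and is $0$ iff $U$ misses $A$.

**Definition 4.** Let $E$ be an information state.

- $A$ is **simplest in $E$ at level $\alpha$**, for an ordinal $\alpha$, iff $\varnothing\ne\{w\in E:d_A(w)\ge\alpha\}\subseteq A$.
- $A$ is **admissible** in $E$ iff it is simplest in $E$ at some level, or $h(A,E)=\infty$.
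- $A$ is **dispensable** in $E$ iff some $x\in E\setminus A$ has $d_A(x)\ge h(A,E)$.

The worlds of depth at least $1$ form the boundary of $A$. So simplicity at level $0$ means that $E\subseteq A$, and simplicity at level $1$ implies that $A$ is closed, or falsifiable, in $E$. An answer that misses $E$ is dispensable in $E$.

**Example 1.** Real coefficients $(a,b)$ are measured by open rational rectangles. We ask whether $az=b$ has a solution $z$. Let $A$ be the affirmative answer. The depth is $0$ where $a\neq0$, is $1$ where $a=0\ne b$, and is $2$ at the origin. While the origin remains possible, $A$ is simplest at level $2$, although it is not falsifiable. Once the origin is excluded, the negative answer is simplest for as long as $a=0$ remains possible.

**Lemma 2.**

(a) *If $A$ is simplest in $E$ at level $\alpha$, then $h(A,E)=\alpha+1$.*

(b) *If, in addition, $A$ is dispensable in $F\subseteq E$, then $h(A,F)<\alpha$.*

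(c) *If $w\in A$, then eventually in $w$, $A$ is admissible. If $d_A(w)<\infty$, it is eventually simplest at level $d_A(w)$.*

(d) *If $w\notin A$, then eventually in $w$, $A$ is dispensable.*

(e) *$A$ is locally closed iff $d_A(w)\le1$ for all $w\in A$.*

*Proof.* (a) Some world in $A\cap E$ has depth at least $\alpha$. One of greater depth would put a world of depth at least $\alpha$ in $E\setminus A$.

(b) The witness $x\in F\setminus A$ satisfies $h(A,F)\le d_A(x)<\alpha$.

(c), (d) Suppose $d_A(w)=\infty$. If $w\in A$, then $h(A,E)=\infty$ for all $E\in\mathcal O(w)$. If $w\notin A$, then $w$ witnesses dispensability. Now suppose $d_A(w)=\alpha<\infty$. Since $d_A(w)\ge\alpha+1$ fails, eventually every world in $E$ opposed to $w$ has depth below $\alpha$. If $w\in A$, then $A$ is simplest at level $\alpha$. If $w\notin A$, then $h(A,E)\le\alpha=d_A(w)$.

(e) A world in $A$ has depth at least $2$ iff it lies in the closure of $\overline A\setminus A$. There is no such world iff $\overline A\setminus A$ is closed, which holds iff $A$ is locally closed (G13). □

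## Chapter 4. Minimizing Vacillation

Acceptance and rejection are the two **verdicts** on $A$. Suppose $\lambda$ has a verdict on $A$ at $\sigma$. By recursion, let $v(\sigma)\ge\alpha$ mean that, for every $\beta<\alpha$, some $\tau\ge\sigma$ has the opposite verdict and $v(\tau)\ge\beta$. As with depth, this defines an ordinal or $\infty$, and
$$v(\sigma)=\sup\{v(\tau)+1:\tau\ge\sigma\text{ has the opposite verdict}\}.$$
For finite $k$, $v(\sigma)\ge k$ says that Nature can elicit $k$ successive switches of verdict.

**Definition 5.** The **cost** of $\lambda$ on $A$ in $E$ is
$$c_\lambda(A,E)=\sup\{v(\sigma)+1:[\sigma]\subseteq E\text{ and }\lambda\text{ accepts }A\text{ at }\sigma\}.$$
A solution $\lambda$ is **answer optimal** iff $c_\lambda(A,E)\le c_\mu(A,E)$ for every answer $A$, state $E$ and solution $\mu$.

Cost at most $1$ means that $A$ is never rejected after being accepted. Cost at most $2$ means that the method never cycles back to $A$. Each further cycle takes two more switches.

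**Lemma 3.** *Let $\lambda$ be a solution. If $w\in[\sigma]$ and $\lambda$ has a verdict on $A$ at $\sigma$ that is correct in $w$, then $v(\sigma)\ge d_A(w)$. Hence $c_\lambda\ge h$.*

*Proof.* We show by induction on $\alpha$ that $d_A(w)\ge\alpha$ implies $v(\sigma)\ge\alpha$. For $\beta<\alpha$, choose $x\in[\sigma]$ opposed to $w$ with $d_A(x)\ge\beta$. Choose $\tau\ge\sigma$ with $x\in[\tau]$ at which $\lambda$ accepts $\mathcal Q(x)$. The verdict at $\tau$ is opposite to that at $\sigma$, and $v(\tau)\ge\beta$ by induction.

For the last claim, given $w\in A\cap E$, extend the history $(E)$ along a stream for $w$ until $A$ is accepted. □

### 4.1 A Necessary and Sufficient Ockham Principle

**Definition 6.** A method is **Ockham** iff it accepts $A$ at $\sigma$ only when $A$ is admissible in $[\sigma]$. It is **steadfast** iff, whenever it accepts $A$ at $\sigma$, with $A$ simplest in $[\sigma]$ at level $\alpha$, and rejects $A$ at $\tau\ge\sigma$, we have $h(A,[\tau])<\alpha$.

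For a locally closed answer the level is at most $1$. The first norm then requires that $A$ be falsifiable when accepted, and the second that it be refuted before it is rejected. These are the requirements of G22 and G21, applied to a single answer.

**Proposition 1.** *A solution $\lambda$ satisfies $c_\lambda=h$ iff it is Ockham and steadfast.*

*Proof.* ⇒: Suppose $\lambda$ accepts $A$ at $\sigma$, and let $E=[\sigma]$. If $h(A,E)=\infty$, neither norm demands anything. Otherwise $\alpha=v(\sigma)$ is an ordinal below $h(A,E)$, so some world in $A\cap E$ has depth at least $\alpha$. For each $x\in E\setminus A$, Lemma 3 gives a rejecting $\tau\ge\sigma$ with $d_A(x)\le v(\tau)<\alpha$. So $A$ is simplest in $E$ at level $\alpha$, and by Lemma 2(a) at no other level.

Now let $\tau\ge\sigma$ reject $A$. For each $w\in A\cap[\tau]$, Lemma 3 gives an accepting $\rho\ge\tau$ with $d_A(w)\le v(\rho)<v(\tau)$. Hence $h(A,[\tau])\le v(\tau)<\alpha$.

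⇐: We show by induction on $\alpha$ that $v(\sigma)\le\alpha$ whenever $\lambda$ accepts $A$ at $\sigma$ and $A$ is simplest in $[\sigma]$ at level $\alpha$. Let $\tau\ge\sigma$ reject $A$. By steadfastness, $h(A,[\tau])<\alpha$. If $\rho\ge\tau$ accepts $A$, then the razor and Lemma 2(a) show that $A$ is simplest in $[\rho]$ at a level $\beta$ with $\beta+1\le h(A,[\tau])$. By induction, $v(\rho)\le\beta$. So $v(\tau)\le h(A,[\tau])<\alpha$, and therefore $v(\sigma)\le\alpha$.

Thus $v(\sigma)+1\le h(A,[\sigma])$ at every accepting $\sigma$, so $c_\lambda\le h$. Lemma 3 gives equality. □

### 4.2 Is Answer Optimality Restrictive?

To accept one answer is to reject all the others. So it is not evident that infinitely many costs can be minimized together.

**Proposition 2.** *Every solvable problem has an Ockham, steadfast solution whose output depends only on the current information and the last answer it accepted. Consequently, in every solvable problem, the following are equivalent for a solution $\lambda$:*

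1. *$\lambda$ is answer optimal;*
2. *$c_\lambda=h$;*
3. *$\lambda$ is Ockham and steadfast.*

*Proof.* Fix an articulation. At $\sigma$, let $E=[\sigma]$, and let $B$ be the answer most recently accepted at a proper initial segment of $\sigma$, if any. Output $A=A_{n(E)}$ provided that:

- $n(E)$ is defined and $A$ is admissible in $E$; and
- $B$ is undefined, equal to $A$, or dispensable in $E$.

Otherwise suspend.

A suspension accepts an answer only when $E$ is included in it. That answer is then simplest at level $0$, and all others are dispensable. So $\lambda$ is Ockham, and whenever it accepts an answer different from the one it last accepted, the latter is dispensable.

Suppose $\lambda$ accepts $A$ at $\sigma$ and rejects it at $\tau\ge\sigma$. Either $[\tau]$ misses $A$, or $\lambda$ accepts another answer at $\tau$. In the second case, consider the first history between $\sigma$ and $\tau$ at which another answer is accepted. In both cases $A$ is dispensable in some $F$ with $[\tau]\subseteq F\subseteq[\sigma]$. Steadfastness follows from Lemma 2(b).

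Consider a stream for $w$. By Lemmas 1 and 2(c), from some point on $A_{n(E)}=\mathcal Q(w)$ and this answer is admissible. No other answer is accepted after that point. If $\mathcal Q(w)$ is accepted once after that point, it is accepted forever. If it never were, the remembered answer would remain a fixed $B\ne\mathcal Q(w)$ that never becomes dispensable, contrary to Lemma 2(d). So $\lambda$ is a solution.

By Proposition 1, this solution attains the lower bound of Lemma 3. The equivalences follow. □

## Chapter 5. Inquiry Without Memory

A memoryless method does not know which answers it has accepted. Its verdict in a state must be appropriate to every history that could have led there. For such methods we write $\lambda(E)$ and $v(E)$.

### 5.1 Guarded Problems

**Definition 7.** Let $N$ be open. Its **shadow** $N^\sharp$ consists of $N$ together with the worlds $x$ such that, for $B=\mathcal Q(x)$,
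$$d_B(x)<\infty\quad\text{and}\quad h(B,G\cap N)\ge\max(d_B(x),1)\ \text{ for all }G\in\mathcal O(x).$$
A problem is **guarded** iff it has an articulation with $C_n\cap N_n^\sharp\subseteq A_n$ for all $n$.

Informally, $x$ is in the shadow if learning $N$ would not justify abandoning the answer true in $x$, however much had been learned about $x$ beforehand.

**Proposition 3.** *A problem has a memoryless, answer optimal solution iff it is guarded. In particular, every solvable problem on a metrizable space has one.*

*Proof.* ⇒: Let $\lambda$ be such a solution. For $N\in\mathcal O$, let $Y_N$ be the set of worlds for which $N$ is locking. These countably many sets cover $W$. If $Y_N\neq\varnothing$, then $\lambda$ accepts some answer $A$ at $N$, and $Y_N\subseteq A\cap N$. It suffices to show that $\overline{Y_N}\cap N^\sharp\subseteq A$.

Suppose $x\in\overline{Y_N}\cap N^\sharp$ and $B=\mathcal Q(x)\ne A$. Choose $G$ locking for $x$. By Lemma 2(c), if $d_B(x)<\infty$, we may take $B$ to be simplest in $G$ at level $d_B(x)$. Since $G$ meets $Y_N$, the method accepts $A$ at $G\cap N$. As $G$ is locking for $x$, it follows that $x\notin N$. Hence $d_B(x)<\infty$ and $h(B,G\cap N)\ge\max(d_B(x),1)$. But $\lambda$ accepts $B$ at $G$ and rejects it at $G\cap N$. This contradicts steadfastness.

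⇐: Fix an articulation witnessing guardedness. When $n=n(E)$ is defined, output $A=A_n$ provided that:

(i) $A$ is admissible in $E$;

(ii) for each $k<n$ with $A_k\ne A$, the answer $A_k$ is dispensable in $E$;

(iii) if $A$ is simplest in $E$ at level $\alpha$, then for each $k<n$ with $A_k\neq A$, either $E\cap C_k=\varnothing$ or $h(A,E\cap N_k)<\alpha$.

Otherwise suspend. The method is Ockham.

To prove convergence, let $w\in A$. If $d_A(w)=0$, then eventually $E\subseteq A$, and every method accepts $A$. So assume $d_A(w)\ge1$. By Lemmas 1 and 2, eventually $n(E)$ is a fixed $n$ with $A_n=A$, and (i) and (ii) hold. If $d_A(w)=\infty$, then (iii) is vacuous. Otherwise the level is eventually $\alpha=d_A(w)$. For each $k<n$ with $A_k\ne A$, we have $w\notin C_k\cap N_k^\sharp$. So either $w\notin C_k$, or $h(A,G\cap N_k)<\alpha$ for some $G\in\mathcal O(w)$. Thus (iii) holds eventually.

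To prove steadfastness, suppose $\lambda$ accepts $A$ at $E$, where $A$ is simplest at level $\alpha$, and rejects it at $F\subseteq E$. Then $E\not\subseteq A$. So $\alpha>0$, and $A=A_n$ satisfies (i)–(iii) with $n=n(E)$. If $F$ misses $A$, then $h(A,F)=0<\alpha$. Otherwise $\lambda(F)=A_m\ne A$, where $m=n(F)$, and there are two cases.

- If $m>n$, then (ii) at $F$ makes $A$ dispensable in $F$, and Lemma 2(b) applies.
- If $m<n$, then $F\subseteq E\cap N_m$ and $F$ meets $C_m$. By (iii) at $E$, we have $h(A,F)\le h(A,E\cap N_m)<\alpha$.

So $\lambda$ is answer optimal by Proposition 2.

Finally, in a metrizable space every locally closed set is a countable union of closed sets. A solvable problem then has an articulation with every $N_n=W$ and $C_n\subseteq A_n$, which witnesses guardedness. □

### 5.2 The Price of Forgetting

In unguarded problems, a memoryless method must vacillate unnecessarily. The excess can nevertheless be made to grow as slowly as one likes. Sums below are ordinal sums, with $\infty+n=\infty$.

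**Proposition 4.** *Let $\mathfrak P$ be solvable, and let $f:\mathcal Q\to\mathbb N$ be such that $\{A:f(A)\le n\}$ is finite for each $n$. Then some memoryless solution satisfies*
$$c_\lambda(A,E)\le h(A,E)+2f(A)\qquad\text{for all }A\text{ and }E.$$

*Proof.* Fix an articulation. When $n=n(E)$ is defined, output $A=A_n$ provided that:

(i) $A$ is admissible in $E$;

(ii) every answer $B\ne A$ with $f(B)\le n$ is dispensable in $E$;

(iii) no index $k<f(A)$ with $A_k\ne A$ is live in $E$.

Otherwise suspend. For fixed $n$, these are finitely many requirements, so Lemmas 1 and 2 show that $\lambda$ is a solution. Conditions (i) and (iii) hold whenever $A$ is accepted, including when it is accepted by suspension.

Fix $A$. Let $b(E)$ count the indices $k<f(A)$ with $A_k\neq A$ and $E\cap C_k\ne\varnothing$. We claim that if $\lambda$ accepts $A$ at $E$, and $A$ is simplest in $E$ at level $\alpha$, then
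$$v(E)\le\alpha+2b(E).$$
We use induction on the right-hand side. Let $F\subseteq E$ reject $A$. It suffices to show that $v(F)<\alpha+2b(E)$. At any $G\subseteq F$ that accepts $A$, that answer is simplest at some level $\beta\le\alpha$, and $b(G)\le b(E)$.

Suppose first that $A$ is dispensable in $F$. Then $h(A,F)<\alpha$. For each such $G$ we have $\beta+1\le h(A,F)$, so induction gives $v(G)+1\le h(A,F)+2b(E)$. Hence
$$v(F)\le h(A,F)+2b(E)<\alpha+2b(E).$$

Suppose instead that $A$ is not dispensable in $F$. Then $F$ meets $A$, so $\lambda(F)=A_m\ne A$ with $m=n(F)$. By (ii), $m<f(A)$. Since $m$ is live in $F$, it is counted by $b(E)$. Each such $G$ is included in $N_m$, yet $m$ is not live in $G$, by (iii). So $G$ misses $C_m$, and $b(G)\le b(E)-1$. Induction gives $v(G)+1\le\alpha+(2b(E)-1)$. Hence $v(F)<\alpha+2b(E)$.

This proves the claim. Since $b(E)\le f(A)$, the bound follows from Lemma 2(a). □

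Taking $f=0$ shows that every solvable problem with finitely many answers is guarded.

**Example 2.** Two counters are observed from below, and the first is known to be even exactly when the second is infinite. Let
$$W=\{(t,j):t\in\mathbb N\text{ odd},\ j\in\mathbb N\}\cup\{(t,\infty):t\in\mathbb N\text{ even}\}.$$
The states are $V(t,n)=\{(s,j)\in W:s\ge t,\ j\ge n\}$, for $t,n\in\mathbb N$. We ask for the value of the second counter if it is finite, and for the value of the first otherwise. The answers are
$$B_j=V(0,j)\setminus V(0,j+1),\qquad D_t=V(t,0)\setminus V(t+1,0)\quad(t\text{ even}).$$
All are locally closed. So the problem is solvable, all heights are at most $2$, and the method of Proposition 2 never cycles back to an answer.

**Proposition 5.** *In Example 2, for every memoryless solution $\lambda$ and every $k$, we have $c_\lambda(B_j,W)\ge2k+1$ for all but finitely many $j$.*

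*Proof.* For odd $t$, the least state containing $(t,j)$ is $V(t,j)$, so $\lambda$ accepts $B_j$ there. For even $t$, a locking state for $(t,\infty)$ includes $V(t,j)$ for all sufficiently large $j$, so $\lambda$ accepts $D_t$ at those states. For large $j$, the verdict on $B_j$ therefore switches at every step of
$$V(1,j)\supset V(2,j)\supset\cdots\supset V(2k+1,j).\qquad\square$$

Hence the hypothesis on $f$ in Proposition 4 is sharp. Given any sequence of allowances that does not tend to infinity, list the answers of Example 2 so that infinitely many $B_j$ receive bounded allowances. No memoryless solution stays within them.

### 5.3 Avoiding Cycles

We now turn to Genin's criteria for memoryless methods. Let $\langle\lambda(E)\rangle$ be the set of answers meeting $\lambda(E)$. The outputs at $E_1\supseteq\dots\supseteq E_n$ form a **reversal sequence** iff consecutive sets $\langle\lambda(E_i)\rangle$ are disjoint. They form a **cycle** iff, in addition, $n>1$ and $\langle\lambda(E_n)\rangle\subseteq\langle\lambda(E_1)\rangle$. A method is **rationally monotone** iff $\langle\lambda(F)\rangle\subseteq\langle\lambda(E)\rangle$ whenever $F\subseteq E$ and some member of $\langle\lambda(E)\rangle$ meets $F$. Rationally monotone solutions are cycle free, by G21.

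For open $N$, take its closure separately within each answer:
$$N^{\mathcal Q}=\bigcup_{B\in\mathcal Q}\left(B\cap\overline{B\cap N}\right).$$

**Proposition 6.**

1. *A problem has a memoryless cycle-free solution iff it is locally closed and has an articulation with $C_n\cap N_n^{\mathcal Q}\subseteq A_n$ for all $n$.*
2. *A problem has a memoryless rationally monotone solution iff each world $w$ has some $N\in\mathcal O(w)$ with $\overline{N\cap\mathcal Q(w)}\cap N^{\mathcal Q}\subseteq\mathcal Q(w)$.*

*Proof.* (1) In a locally closed problem, $N^\sharp=N^{\mathcal Q}$ by Lemma 2(e).

⇒: If a cycle-free solution accepts $B$ at $G$ and rejects it at $F\subseteq G$, then $F$ misses $B$. Otherwise, further information would elicit $B$ again. So all costs are at most $2$, and the problem is locally closed by Lemmas 3 and 2(e). The necessity proof of Proposition 3 now applies, with its final contradiction supplied by $h(B,G\cap N)=0$.

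⇐: The method constructed in Proposition 3 has all costs at most $2$, and always outputs a single answer or suspends. A cycle cannot begin with a suspension at $E_1$, since every answer entertained later meets $E_1$. So a cycle would accept, reject and again accept a single answer, at cost at least $3$.

(2) ⇒: Let $N$ be locking for $w$, and let $x\in\overline{N\cap\mathcal Q(w)}\cap N^{\mathcal Q}$. Let $G$ be locking for $x$. Then $G\cap N$ meets both $\mathcal Q(w)$ and $\mathcal Q(x)$. By rational monotonicity, both are accepted at $G\cap N$, so they are equal.

⇐: Enumerate the pairs $(N_n,A_n)\in\mathcal O\times\mathcal Q$ with $\overline{N_n\cap A_n}\cap N_n^{\mathcal Q}\subseteq A_n$. The sets $N_n\cap A_n$ cover $W$. Say that $E$ is *committed* to $A$ iff there is an $n$ such that $A_n=A$, $E\subseteq N_n$, and for every $k<n$ with $A_k\ne A$, the set $E\cap N_k$ misses $A$ or misses $A_k$.

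A state cannot both meet and be committed to each of two different answers. Indeed, if the witnessing indices are $k<n$, then $E\cap N_k=E$ must miss one of them. Output $A$ if $E$ meets $A$ and is committed to it, and otherwise suspend. Commitments pass to smaller states, so the method is rationally monotone.

Let $w\in N_n\cap A_n$. For $k<n$ with $A_k\ne A_n$, the world $w$ lies outside $\overline{N_k\cap A_k}$ or outside $\overline{N_k\cap A_n}$. So eventually in $w$, the state is committed to $A_n$, and the method is a solution. □

**Corollary 1.** *On a metrizable space, a problem is locally closed iff it has a memoryless cycle-free solution iff it has a memoryless rationally monotone solution.*

*Proof.* It remains to derive the last condition from the first. Write $\mathcal Q(w)=U\cap\overline{\mathcal Q(w)}$ with $U$ open, and choose $N\in\mathcal O(w)$ with $\overline N\subseteq U$. Then $\overline{N\cap\mathcal Q(w)}\subseteq\mathcal Q(w)$, so Proposition 6(2) applies. □

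Both equivalences fail in general. Example 2 is locally closed and has no memoryless cycle-free solution. The next example separates the other two conditions.

**Example 3.** Let $W=\{w,x,a,b\}$, with states $W$, $\{w,a,b\}$, $\{x,a,b\}$, $\{a,b\}$, $\{a\}$ and $\{b\}$. Let the answers be $\{w,a\}$ and $\{x,b\}$. The problem is locally closed and finite, hence guarded, so it has a cycle-free solution. But every $N\in\mathcal O(w)$ contains $a$ and $b$, and $x\in\overline{\{a\}}\cap\overline{\{b\}}$. So the condition of Proposition 6(2) fails.

Genin (2015, §6.5) finds no methodological advantage in *stratified* problems, the locally closed problems in which the closure of each answer is a union of answers. Example 2 reveals one. In a stratified problem, the complement $N$ of $\overline A\setminus A$ is an open union of answers, so $\overline A\cap N^{\mathcal Q}=\overline A\cap N=A$. Thus stratified problems always have memoryless cycle-free solutions, whereas locally closed problems need not.

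## Chapter 6. Reversals, Revisited

Answer optimality does not record which rival replaces a rejected answer. Genin's reversal optimality does. Throughout this chapter, methods are memoryless.

Consider a reversal sequence whose $i$-th term entertains the answers with union $P_i$. It is **forcible** iff every solution has a reversal sequence of the same length whose $i$-th term entails $P_i$ for each $i$. Applied to the problem restricted to a state $E$, G28 says that the sequence is forcible in $E$ iff
$$E\cap P_1\cap\overline{P_2\cap\overline{\cdots\cap\overline{P_n}}}\ne\varnothing.\tag{$*$}$$
A solution is **everywhere reversal optimal** iff each of its reversal sequences is forcible in the state at which it begins. This implies reversal optimality in Genin's sense, which requires only forcibility in the whole problem.

For finite words $u$ over $\mathcal Q$, define
$$K_{\varepsilon}=W,\qquad K_{Au}=\overline{A\cap K_u},\qquad L(E)=\{u:E\cap K_u\ne\varnothing\},$$
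where $\varepsilon$ is the empty word. Since $E$ is open, $Au\in L(E)$ iff $E\cap A\cap K_u\ne\varnothing$. Deleting a letter can only enlarge $K_u$, so $L(E)$ is closed under subsequences. Also $K_{AAu}=K_{Au}$, and $L(E)$ is monotone in $E$.

### 6.1 Completing the Horizontal Razor

**Proposition 7.** *A solution is everywhere reversal optimal iff, for every $E$ and every $u\in L(E)$, some $A\in\langle\lambda(E)\rangle$ has $Au\in L(E)$.*

*Proof.* ⇒: The empty word is immediate, so let $u=B_1\cdots B_n$. We may assume that adjacent letters differ. If $B_1\in\langle\lambda(E)\rangle$, take $A=B_1$. Otherwise, put $E_0=E$. Given $E_{i-1}$ meeting $K_{B_i\cdots B_n}$, choose a world in $E_{i-1}\cap B_i\cap K_{B_{i+1}\cdots B_n}$, and let $E_i\subseteq E_{i-1}$ be locking for it. The outputs at $E_0,\dots,E_n$ form a reversal sequence. By $(*)$, some $A\in\langle\lambda(E)\rangle$ meets $E\cap K_u$.

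⇐: Take a reversal sequence at $E_1\supseteq\dots\supseteq E_n$. Start with $\varepsilon\in L(E_n)$ and apply the condition at $E_n,\dots,E_1$ in turn. This yields a word $B_1\cdots B_n\in L(E_1)$ with $B_i\in\langle\lambda(E_i)\rangle$ for each $i$. So $(*)$ holds at $E_1$. □

The case of one-letter words already implies the horizontal razor of G30. The longer words are what make the condition sufficient.

### 6.2 Locally Finite Questions

**Proposition 8.** *Suppose $\mathfrak P$ is solvable and each world lies in a state that meets only finitely many answers. Then some memoryless solution is both answer optimal and everywhere reversal optimal.*

*Proof.* Fix an articulation. When $n(E)$ is defined, output $A=A_{n(E)}$ provided that:

(i) $A$ is admissible in $E$;

(ii) every other answer is dispensable in $E$;

(iii) $Au\in L(E)$ for every $u\in L(E)$.

Otherwise suspend.

The method is Ockham. It rejects only dispensable answers, so it is steadfast by Lemma 2(b). It satisfies the condition of Proposition 7 by (iii) or, when it suspends, by repeating the first letter of $u$. It remains to prove convergence.

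Fix $w$, and choose $G_0\in\mathcal O(w)$ meeting finitely many answers. By Lemmas 1 and 2, eventually $A_{n(E)}=\mathcal Q(w)$, and (i) and (ii) hold.

For (iii) we use Higman's lemma (1952): in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one. For $E\subseteq G_0$, the words in $L(E)$ use only the answers meeting $G_0$. Suppose there were states $G_0\supseteq G_1\supseteq\cdots$ in $\mathcal O(w)$ with words $u_i\in L(G_i)\setminus L(G_{i+1})$. Then some $u_i$ would be a subsequence of a later $u_j\in L(G_{i+1})$, contradicting closure under subsequences.

So there is $G\in\mathcal O(w)$ such that $L(E)=L(G)$ for all $E\in\mathcal O(w)$ with $E\subseteq G$. If $u\in L(G)$, then every neighborhood of $w$ meets the closed set $K_u$, so $w\in K_u$. Hence $w\in\mathcal Q(w)\cap K_u$, and $\mathcal Q(w)u\in L(E)$ for all such $E$. Thus (iii) holds eventually. □

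The finiteness assumption cannot simply be dropped. Genin's problem of identifying a natural number in the cofinite topology has no reversal optimal solution.

Proposition 8 also corrects G33 and G34, which together imply that a problem with a reversal optimal solution is locally closed. Example 1 has such a solution and is not locally closed. The proof of G34 uses a lemma that assumes local closedness. We have not relied on G34.

## Chapter 7. Directness: Synchronic or Diachronic?

The justification of Ockham's razor does not depend on replacing the question with a more convenient one. For every solvable question, optimal directness about each answer is attainable, and it is equivalent to a norm of choice together with a norm of change. The norms are silent about an answer only where its height is $\infty$, and there no solution has an ordinal bound on its vacillation.

The two norms differ in what they ask of the inquirer. The razor consults only present information, while steadfastness concerns what was believed before. In guarded problems, which include all solvable metrizable ones, a single assignment of conjectures to information states can honor both. In the remaining problems no such assignment can, and optimal inquiry requires that present belief depend on past belief. One remembered answer is always enough.
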